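# What a Sine Network Learns When It Interpolates

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks that can fit arbitrary labels still predict well when they fit real ones. We determine what is learned by a 2-layer sine network that fits $n$ noisy labels with nearly the least possible Fourier $\ell_1$-norm. Let $k$ be the input dimension, $B$ the bandwidth, and $\tau=\sqrt{k\log B/n}$. Consider the deterministic problem of minimizing population root-mean-square error plus $\tau$ times the Fourier $\ell_1$-norm. If its minimizer is bounded, and $\log B$ and $1/\tau$ exceed a power of $\log n$, then every such network is close to that minimizer in $L^2$. No noise model and no separation between the network's frequencies are assumed. When the target has separated frequencies, the network soft-thresholds its spectrum. This gives an exact learning curve and a sharp sample size below which nothing is learned. We also show that norm $(1+o(1))/\tau$ suffices to fit every $\pm1$ labeling, and that the constant is optimal. The results apply to unregularized gradient flow on very wide networks with squared output weights.

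## 1 Introduction

Zhang et al. (2016) showed that a network which generalizes on true labels can also fit random ones. The paper *A Spectral Approach to Generalization and Optimization in Neural Networks*, cited below as [SA], proposes that the difference lies in the Fourier spectrum of the labels. For bandwidth $B$ and Fourier $\ell_1$-norm $V$, it bounds the generalization gap by roughly $V\sqrt{k\log(nB)/n}$. It also controls $V$ at population local minima whose frequencies are isolated from one another.

These results do not say what a network learns when it fits noisy labels exactly. Such a network has a generalization gap of constant size, and its frequencies need not be isolated. We answer this question for networks of nearly minimal norm.

With $\tau=\sqrt{k\log B/n}$, define
$$J(g)=\sqrt{\mathbb E(y-g(X))^2}+\tau\|\widehat g\|_1 .$$
Theorem 1 shows that any bounded residual of root-mean-square size $s$ can be memorized at a cost of about $s/\tau$ in norm. A network can therefore interpolate at cost $J(g)/\tau$ by representing $g$ and memorizing the rest. Our main result, Theorem 2, shows that the best such choice is optimal, and that every nearly optimal network predicts like the minimizer of $J$. It covers the whole transition from learning nothing to learning the regression function. Theorem 3 transfers the conclusion to gradient flow.

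The results are asymptotic, and their exponents are far from optimal. They require bandwidth at least $\exp(\operatorname{polylog}n)$ and some label noise. The gradient flow result concerns output weights written as squares, and gives no bound on width or running time.

## 2 Related work

Interpolation acts as a regularizer for linear and kernel methods (Bartlett et al., 2021). For kernels in high dimension, the limiting predictor is a linear shrinkage of the target (Mei et al., 2022). Theorem 2 is a nonlinear counterpart, on a class where fixed features suffer from the curse of dimensionality (Barron, 1993). Haas et al. (2023) use high-frequency sinusoids to obtain benign overfitting in the kernel regime.

The closest results concern minimum $\ell_1$-norm interpolation with Gaussian features. Koehler et al. (2021) prove uniform bounds for interpolants, Wang et al. (2022) prove consistency with a sharp rate, and Kur & Pathak (2026) develop a geometric approach. Li & Wei (2021) compute the risk in the proportional regime. Zhou et al. (2021) show that Gaussian regularization paths can have constant risk. Beyond Gaussian features, Chinot et al. (2022) bound the error by the order of the noise, and Barzilai & Shamir (2026) give sufficient conditions for benign overfitting under general norms. Ju et al. (2020) raise the question of Fourier features. To our knowledge, no earlier work identifies the limiting predictor for the networks studied here.

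Several ideas in the proofs are borrowed. Using a few random translates to pass from typical vectors to all vectors goes back to Blinovskii (1987) and Bourgain et al. (1988). We combine it with random small-bias sets (Alon & Roichman, 1994) and Lindeberg's method (Chatterjee, 2005). Sampling hidden units is Maurey's method, used for generalization by Schapire et al. (1998). The test function $\log(1+t+t^2/2)$ is Catoni's (2012). Lemma 2 is a restricted isometry estimate in the style of Haviv & Regev (2016). The $\ell_1$ bias of squared weights is known (Woodworth et al., 2020; Wind et al., 2023).

## 3 Preliminaries

### 3.1 The learning problem

The samples $(x_i,y_i)_{i\le n}$ are independent copies of $(X,y)\in\mathbb R^k\times[-1,1]$. Put $Y(x)=\mathbb E[y\mid X=x]$ and $\sigma^2=\mathbb E(y-Y(X))^2$. We write $\mathbb E_n$ for the sample mean, and $\|\cdot\|_P$ and $\|\cdot\|_n$ for the population and empirical $L^2$ norms. The distribution may depend on $n$. The letters $C,c$ denote positive absolute constants, and $n$ exceeds an absolute constant.

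### 3.2 Sine networks and bandlimited functions

Let $\chi_w(x)=e^{2\pi i w\cdot x}$. The class $\mathcal F_B$ consists of the real functions whose Fourier transform is a finite measure on $\{|w|\le B\}$. The total variation of this measure is $\|\widehat f\|_1$.

A *unit* is a function $\phi(x)=\sin(2\pi w\cdot x+b)$ with $|w|\le B$. A network $\sum_j a_j\phi_j$ has Fourier $\ell_1$-norm at most $\sum_j|a_j|$, which we call its *mass*. Conversely, every $f\in\mathcal F_B$ is a positive mixture of units with mass $\|\widehat f\|_1$.

For $\mathbf v\in\mathbb R^n$, let $N(\mathbf v)$ be the least $\|\widehat f\|_1$ among $f\in\mathcal F_B$ with $f(x_i)=v_i$. For distinct inputs it is attained by a network with at most $n$ units, by Carathéodory's theorem. By duality,
$$N(\mathbf v)=\max\Big\{\langle\lambda,\mathbf v\rangle:\ \lambda\in\mathbb R^n,\ \sup_{|w|\le B}\Big|\sum_i\lambda_i\chi_w(x_i)\Big|\le1\Big\}.\tag{1}$$

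Set $D=k\log B$ and $\tau=\sqrt{D/n}$. We assume throughout:

- **(A1)** $\mathbb E|X|\le n$, and $X$ has a density $p$ with $\int|p(x+h)-p(x)|\,dx\le n|h|$ for all $h$.
- **(A2)** For some $0<\delta\le1/\log n$, we have $\log B\ge\delta^{-50}$ and $D\le\delta^{50}n$.

Standard Gaussian inputs and uniform inputs on the unit cube satisfy (A1). By Bernstein's inequality for bandlimited functions, so does any density with bandwidth at most $n/2\pi$ and first moment at most $n$.

## 4 The Fourier Cost of Fitting Arbitrary Labels

**Theorem 1.** *With probability at least $1-C/n$, every $\mathbf v\in\mathbb R^n$ satisfies*
$$\tau N(\mathbf v)\le\|\mathbf v\|_n+C\delta\|\mathbf v\|_\infty .$$

*Proof.* See Section 7.1. □

The labels may be chosen after seeing the inputs. This matters below, because the residual to be memorized can depend on $X$ in any way. The leading constant is optimal: for random signs, Theorem 2(a) with $g=0$ gives $\tau N=1+o(1)$. In that regime, norm $V$ shatters $(1+o(1))V^2k\log B$ random points, and the worst labeling costs asymptotically no more than a random one.

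## 5 The Function Learned by a 2-layer Sine Network

### 5.1 The population limit

Suppose $\sigma>0$. For $g\in\mathcal F_B$, put $s=\|y-g\|_P$ and $r=(y-g(X))/s$. Call $g$ *$\delta$-stationary* if
$$|\mathbb E\,r\phi|\le\tau\ \text{ for every unit }\phi,\qquad \tau\|\widehat g\|_1\le\mathbb E\,rg+\delta.\tag{2}$$
The functional $J$ has a minimizer on $\mathcal F_B$ by weak-* compactness. Every minimizer is $0$-stationary, as one sees by adding a small multiple of a unit and by rescaling. The empirical version of $J$ is
$$J_n(f)=\|y-f\|_n+\tau\|\widehat f\|_1 .$$
Let $f^\circ$ be any interpolant of minimal norm, so that $J_n(f^\circ)=\tau N(\mathbf y)$.

**Theorem 2.** *There are absolute constants $C_0,c>0$ with the following property. Let $L\ge\log n$, $\sigma^2\ge1/L$ and $\delta\le L^{-C_0}$. Let $g$ be $\delta$-stationary, with $|g(X)|\le L$ almost surely. With probability at least $1-C/n$:*

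*(a) $J_n(g)$, $J_n(f^\circ)$ and $\min_{\mathcal F_B}J_n$ all lie within $\sqrt\delta/2$ of $J(g)$.*

*(b) Every $f\in\mathcal F_B$ with $J_n(f)\le J(g)+\sqrt\delta$ satisfies $\|f-g\|_P\le\delta^c$.*

*Proof.* See Section 7.2. □

In particular, $f^\circ$ has test risk $s^2+O(\delta^c)$, without clipping of its output. Part (b) holds simultaneously for networks of every width. The corollaries keep the assumptions on $L,\sigma,\delta$ and hold with the same probability.

**Corollary 1.** *Let $g$ be as in Theorem 2 and $\|\widehat g\|_1\le V\le N(\mathbf y)$. If $f$ minimizes training error subject to $\|\widehat f\|_1\le V$, then $\|f-g\|_P\le\delta^c$ and*
$$\|y-f\|_P-\|y-f\|_n=\tau\big(\|\widehat f\|_1-\|\widehat g\|_1\big)+O(\delta^c).$$

*Proof.* Write $V=(1-t)\|\widehat g\|_1+tN(\mathbf y)$. Comparison with $(1-t)g+tf^\circ$ gives $J_n(f)\le(1-t)J_n(g)+tJ_n(f^\circ)$. Apply both parts of Theorem 2. □

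Along this path the gap grows linearly with the norm while the test error stays fixed. The experiments in [SA] show qualitatively similar effects, in settings outside our assumptions.

### 5.2 Which labelings are learned

**Corollary 2.** *If $Y\in\mathcal F_B$ and $\tau\|\widehat Y\|_1\le\delta$, then $\|f^\circ-Y\|_P\le\delta^c$. If instead $\sup_{|w|\le B}|\mathbb E\,y\chi_w(X)|\le\tau\|y\|_P$, then $\|f^\circ\|_P\le\delta^c$.*

*Proof.* The functions $g=Y$ and $g=0$, respectively, satisfy (2). □

Thus, with $\log B$ a large power of $\log n$, a target of norm $V\ge1$ is learned from $V^2k\operatorname{polylog}n$ samples even though all the noise is fitted. Between the two extremes, the limit is explicit under assumptions like those of [SA]. Here isolation is required of the target only.

**Corollary 3.** *Let $p$ have bandwidth $B_0$. Let $Y=\sum_{j\le d}a_j\phi_j$, where $a_j>0$ and the $2d$ frequencies $\pm w_j$ are more than $2B_0$ apart. Let $t$ be the positive solution of*
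$$\frac{t^2}{4\tau^2}=\sigma^2+\frac12\sum_j\min(a_j,t)^2 ,$$
*and put $g=\sum_j(a_j-t)_+\phi_j$. If $|g(X)|\le L$ almost surely, then $\|f^\circ-g\|_P\le\delta^c$. When the $a_j$ are equal this condition is automatic, and*
$$\|f^\circ-Y\|_P^2=\min\Big\{\mathbb EY^2,\ \sigma^2\frac{2dk\log B}{(n-2dk\log B)_+}\Big\}+O(\delta^c).\tag{3}$$

*Proof.* After division by $t^2$, the right side of the equation decreases strictly from $\infty$ to $0$, so $t$ is well defined. Separation gives $\mathbb E\phi_i\phi_j=\frac12\mathbf 1_{i=j}$, hence $t=2\tau s$. Any frequency is within $B_0$ of at most one point $\pm w_j$, so $|\mathbb E\,r\phi|\le t/2s=\tau$. Also $\mathbb E\,rg=(t/2s)\sum_j(a_j-t)_+=\tau\|\widehat g\|_1$. Thus (2) holds. For equal amplitudes $a$, we have $g=(1-t/a)_+Y$, and solving for $t$ gives (3). □

For $\pm1$ labels, (3) says that learning begins at $n=2dk\log B/\mathbb EY^2$.

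## 6 Gradient Flow

Consider $f=\sum_{j\le d}u_j^2\sin(2\pi w_j\cdot x+b_j)$. Initialize $u_j^2=\alpha/d$. Draw the $b_j$ uniformly from $[0,2\pi]$ and the $w_j$ uniformly from the ball of radius $B-d^{-1/2}$, all independently. Train every parameter by gradient flow on $\frac12\sum_i(y_i-f(x_i))^2$.

**Theorem 3.** *Assume the hypotheses of Theorem 2. For all sufficiently small $\alpha$, and then all sufficiently large $d$, the following holds with probability at least $1-C/n$. The flow converges to a network $f$ with zero training error and $\|f-g\|_P\le\delta^c$.*

*Proof.* See Section 7.3. □

At these widths the hidden weights move very little. The flow selects frequencies by amplifying their output weights.

## References

[SA] Anonymous. A spectral approach to generalization and optimization in neural networks. Manuscript under review.

N. Alon and Y. Roichman. Random Cayley graphs and expanders. *Random Structures & Algorithms*, 1994.

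A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.

P. Bartlett, A. Montanari, and A. Rakhlin. Deep learning: a statistical viewpoint. *Acta Numerica*, 2021.

D. Barzilai and O. Shamir. Benign overfitting for general norms and distributions. arXiv:2609.33675, 2026.

V. Blinovskii. Lower asymptotic bound on the number of linear code words in a sphere of given radius in $F_q^n$. *Probl. Inf. Transm.*, 1987.

J. Bourgain, J. Lindenstrauss, and V. Milman. Minkowski sums and symmetrizations. *GAFA Seminar*, 1988.

O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Ann. IHP Probab. Stat.*, 2012.

S. Chatterjee. A simple invariance theorem. Preprint, 2005.

G. Chinot, M. Löffler, and S. van de Geer. On the robustness of minimum norm interpolators and regularized empirical risk minimizers. *Ann. Statist.*, 2022.

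M. Haas, D. Holzmüller, U. von Luxburg, and I. Steinwart. Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*, 2023.

I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. *SODA*, 2016.

P. Ju, X. Lin, and J. Liu. Overfitting can be harmless for basis pursuit, but only to a degree. arXiv:2002.00492, 2020.

F. Koehler, L. Zhou, D. Sutherland, and N. Srebro. Uniform convergence of interpolators: Gaussian width, norm bounds, and benign overfitting. arXiv:2106.09276, 2021.

G. Kur and R. Pathak. Minimum norm interpolation via the local theory of Banach spaces: the role of Gaussianity. arXiv:2607.07694, 2026.

Y. Li and Y. Wei. Minimum $\ell_1$-norm interpolators: precise asymptotics and multiple descent. Preprint, 2021.

S. Mei, T. Misiakiewicz, and A. Montanari. Generalization error of random feature and kernel methods. *Appl. Comput. Harmon. Anal.*, 2022.

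R. Schapire, Y. Freund, P. Bartlett, and W. S. Lee. Boosting the margin. *Ann. Statist.*, 1998.

M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 1995.

G. Wang, K. Donhauser, and F. Yang. Tight bounds for minimum $\ell_1$-norm interpolation of noisy data. *AISTATS*, 2022.

J. Wind, V. Antun, and A. Hansen. Implicit regularization in AI meets generalized hardness of approximation in optimization. arXiv:2307.07410, 2023.

B. Woodworth et al. Kernel and rich regimes in overparametrized models. *COLT*, 2020.

C. Zhang, S. Bengio, M. Hardt, B. Recht, and O. Vinyals. Understanding deep learning requires rethinking generalization. arXiv:1611.03530, 2016.

L. Zhou, F. Koehler, D. Sutherland, and N. Srebro. Optimistic rates: a unifying theory for interpolation learning and regularization in linear regression. Preprint, 2021.

## 7 Appendix

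Assumption (A2) gives $\tau\le\delta^{25}$, $D\ge\delta^{-50}$ and $k\log n\le\delta^{49}D$.

### 7.1 Proof of Theorem 1

Let $\mathbb T$ be the unit circle. Products of vectors are coordinatewise, $\langle\lambda,\zeta\rangle=\sum_i\lambda_i\zeta_i$, and $\zeta^\nu=\prod_i\zeta_i^{\nu_i}$. Set $Q=\lceil\delta^2D\rceil$ and $m=\lfloor\delta^4D\rfloor$.

**Step 1: Independent phases.** Put $q=n^4$ and $\ell=\lceil2Q/k\rceil$. If $U$ is uniform on $[0,1/q)^k$ and independent of $X$, then $q(X+U)\bmod1$ is uniform. By (A1), $X+U$ is within $n^{-2}$ of $X$ in total variation. At a cost of $1/n$ in probability, we may therefore treat the points $qx_i\bmod 1$ as uniform. The first $\ell$ base-$q$ digits of their coordinates, and the remainders $q^{\ell+1}x_i\bmod1$, are then independent and uniform.

For $1\le l\le\ell$, let $a$ be the $l$th digit of coordinate $j$. The value $\chi_{q^le_j}(x_i)$ is within $2\pi/q$ of $\exp(2\pi i(a+U')/q)$, where $U'$ is a fresh uniform variable on $[0,1]$. Using $2Q$ such frequencies gives independent uniform vectors $u_1,\dots,u_Q,z_1,\dots,z_Q\in\mathbb T^n$.

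Let $W=q^{\ell+1}\mathbb Z^k\cap[0,B/(2\sqrt k)]^k$ and $\psi_w=(\chi_w(x_i))_i$. These vectors depend only on the remainders. We have $\log(2\sqrt k\,q^{\ell+1})\le C\delta\log B$. Together with Hoeffding's inequality, this gives, with probability at least $1-1/n$,
$$(1-C\delta)D\le\log|W|\le D,\qquad|\langle\psi_w,\overline{\psi_{w'}}\rangle|\le C\tau n\quad(w\ne w').\tag{4}$$

For $S\subseteq[Q]$, put $t_S=\prod_{j\in S}u_j$. For $\nu\in\mathbb Z^n\setminus\{0\}$, the average $2^{-Q}\sum_St_S^\nu=\prod_j(1+u_j^\nu)/2$ has second moment $2^{-Q}$. Also $(2n+1)^{2m+1}\le2^{Q/4}$. So, with probability at least $1-1/n$,
$$\Big|2^{-Q}\sum_St_S^\nu\Big|\le2^{-Q/4}\qquad(0<\|\nu\|_1\le2m+1).\tag{5}$$

Call $t_S$ and $z_lt_S\psi_w$ *test vectors*. Each is within $n^{-2}$, coordinatewise, of the sample values of a character with frequency at most $B$. We will show that every real $\lambda$ with $|\langle\lambda,\cdot\rangle|\le1$ on all test vectors satisfies
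$$\|\lambda\|_1\le2\sqrt n,\qquad\lambda=\alpha+\alpha',\qquad\|\alpha\|_2\le\frac{1+C\delta}{\sqrt D},\qquad\|\alpha'\|_1\le\frac{C\delta}\tau.\tag{6}$$
By the first bound and homogeneity, any $\lambda$ feasible in (1) is at most $1+1/n$ on test vectors. The other bounds then prove the theorem.

**Step 2: Large coordinates.** Partition a nonempty set $I\subseteq[n]$ into at most $m$ blocks $I_j$ of size at most $h=\lceil|I|/m\rceil$. With $\operatorname{sgn}0=1$, define
$$Z_j(\zeta)=\sqrt{2/|I_j|}\sum_{i\in I_j}\operatorname{sgn}(\lambda_i)\operatorname{Re}\zeta_i,\qquad R=\prod_j\frac{(1+Z_j)^2}2 .$$
Under Haar measure, $R$ has mean $1$. The mean of $R\operatorname{Re}\zeta_i$ is $\operatorname{sgn}(\lambda_i)/\sqrt{2|I_j|}$ for $i\in I_j$, and zero for $i\notin I$.

The trigonometric polynomial $R\,(1-\operatorname{Re}\langle\lambda,\zeta\rangle)$ is nonnegative at every $t_S$. Its degree is at most $2m+1$, and its coefficients have total modulus at most $(3n)^m(1+\|\lambda\|_1)$. By (5), its Haar mean is at least $-(1+\|\lambda\|_1)/n$. Hence
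$$\sum_{i\in I}|\lambda_i|\le\sqrt{2h}\,\Big(1+\frac{1+\|\lambda\|_1}n\Big).$$
Taking $I=[n]$ gives $\|\lambda\|_1\le2\sqrt n$, so the right side is always at most $2\sqrt h$.

The largest $\lceil\delta^6n\rceil$ coordinates therefore have total modulus at most $C\delta/\tau$. Define $\alpha$ by setting them to zero and rounding the others toward zero to multiples of $n^{-3}$. Then $\alpha'=\lambda-\alpha$ satisfies (6), $\alpha$ lies in a fixed grid of at most $n^{4n}$ points, and
$$\|\alpha\|_\infty\le C\delta^{-5}/\sqrt{nD}.\tag{7}$$
It remains to bound $\|\alpha\|_2$. We may assume $\|\alpha\|_2\ge D^{-1/2}$.

**Step 3: The maximum under random phases.** For uniform $\zeta\in\mathbb T^n$, let
$$b(\alpha)=\mathbb E_\zeta\max_{w\in W}\operatorname{Re}\langle\alpha,\zeta\psi_w\rangle .$$
We claim that
$$b(\alpha)\ge(1-C\delta)\sqrt D\,\|\alpha\|_2.\tag{8}$$
Normalize $\|\alpha\|_2=1$, so that $\|\alpha\|_\infty\le C\delta^{-5}/\sqrt n$. Replace the maximum by $\theta^{-1}\log\sum_w\exp(\theta\,\cdot)$ with $\theta=\sqrt D/\delta$. This changes it by at most $\delta\sqrt D$. Its third derivatives in $\zeta_i$ are at most $C\theta^2|\alpha_i|^3$. Replacing each $\zeta_i$ by a standard complex Gaussian, which has the same first two moments, therefore costs at most $C\theta^2\|\alpha\|_\infty\le\delta\sqrt D$ in total.

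The resulting Gaussian variables have variance $1/2$ and correlations $\operatorname{Re}\sum_i\alpha_i^2\psi_{w,i}\overline{\psi_{w',i}}$. If a given $w$ has $\Delta$ correlations exceeding $\delta$, Cauchy–Schwarz and (4) give
$$(\Delta\delta)^2\le\|\alpha\|_\infty^2(n\Delta+C\tau n\Delta^2).$$
Thus $\Delta\le C\delta^{-12}$, and some subset of $c\delta^{12}|W|$ indices has all pairwise correlations at most $\delta$. Compare this subset, by the Sudakov–Fernique inequality, with independent $\mathcal N(0,(1-\delta)/2)$ variables. The expected maximum of $K$ independent standard normals is at least $\sqrt{2\log K}-C$, and (8) follows.

**Step 4: All grid points at once.** Condition on the $\psi_w$ and $u_j$, and fix any grid point $\alpha$. Let $w(\zeta)$ be the maximizer in $b(\alpha)$, with ties broken in a fixed order. Let $\xi\in\mathbb T^n$ have independent coordinates with the Poisson kernel density, so that $\mathbb E\xi_i^j=(1-\delta)^{|j|}$. Define
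$$A(\zeta)=\zeta\,\mathbb E_\xi\psi_{w(\zeta\xi)},\qquad M(\zeta)=2^{-Q}\sum_SA(\zeta t_S),\qquad\mu=\mathbb E_\zeta A=(1-\delta)\mathbb E_\zeta[\zeta\psi_{w(\zeta)}].$$
Then $\operatorname{Re}\langle\alpha,\mu\rangle=(1-\delta)b(\alpha)$, and $\mu_i=0$ whenever $\alpha_i=0$. For a complex unit vector $v$, each $\operatorname{Re}\langle v,\zeta\psi_w\rangle$ is sub-Gaussian with variance proxy $1/2$. The maximal inequality therefore gives $\|\mu\|_2\le\sqrt D$.

The nonconstant Fourier coefficients of $M_i$ are those of a unimodular function, multiplied by at most $2^{-Q/4}$ in degrees up to $2m+1$ and by at most $(1-\delta)^{2m}$ in higher degrees. Hence $\mathbb E\|M-\mu\|_2^2\le n^{-5}$. The set $\mathcal G=\{\|M-\mu\|_2\le n^{-2}\}$ has measure at least $1/2$.

In a product of $n$ probability spaces, the points at Hamming distance at least $t$ from a set $\mathcal G$ have measure at most $e^{-t^2/n}/\mathbb P(\mathcal G)$ (Talagrand, 1995, Proposition 2.1.1). The probability that no $z_l$ lies within distance $\delta^{12}n$ of $\mathcal G$ is thus at most $(2e^{-\delta^{24}n})^Q\le n^{-5n}$. By a union bound, with probability at least $1-1/n$ every grid point has some $z_l$ and $z'\in\mathcal G$ differing in at most $\delta^{12}n$ coordinates.

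The vector $(z_l/z')M(z')$ is a convex combination of test vectors. For the $\alpha$ obtained from $\lambda$, this gives
$$1\ge\operatorname{Re}\langle\lambda,(z_l/z')M(z')\rangle\ge(1-\delta)b(\alpha)-2\|\alpha\|_\infty\sqrt{\delta^{12}n}\,\sqrt D-1/n .$$
By (7), $b(\alpha)\le1+C\delta$. Now (8) completes the proof of (6). □

### 7.2 Proof of Theorem 2

In this section, $\lesssim$ and $O(\cdot)$ hide factors $L^C$, with $C$ independent of $C_0$. Put
$$\eta=\delta^{1/64},\qquad\beta=\eta^4,\qquad\varepsilon=\eta^{16}=\delta^{1/4}.$$
We take $C_0$ large enough that the powers of $\eta$ used below dominate all hidden factors. By (2), $J(g)\le\mathbb E\,ry+\delta\le2$. Also $s\ge\sigma$, so $|r|\lesssim1$, and $\mathbb Er^2=1$.

We split $f-g$ into a part of low complexity and a part made of units whose sample correlation with $r$ is nearly maximal. A unit of the second kind uses almost all of its $D$ nats of description length to attain that correlation. We show that too little remains to produce any other deviation between sample and population.

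**Step 1: Discretization.** Take a maximal $n^{-20}$-separated set of frequencies in the ball, and phases that are multiples of $\pi n^{-20}$. The resulting set $\mathcal A$ of units is closed under negation, and $\log|\mathcal A|\le D+Ck\log n$. With probability at least $1-1/n$, all $|x_i|\le n^3$. Rounding a mixture of mass at most $n$ to $\mathcal A$ then changes it by at most $n^{-8}$ in both $L^2$ norms. We round $f$ and $g$ in this way, keeping $r$ unchanged, and suppress these errors. Write $\phi^*=2\phi^2-1$, which is a sinusoid of twice the frequency.

**Lemma 1.** *If $\mathbb E\xi^2\le n$, then at most $n^{Ck}$ units $\phi\in\mathcal A$ have $|\mathbb E\xi\phi|>n^{-3}$ or $|\mathbb E\xi\phi^*|>n^{-3}$.*

*Proof.* Taking $h=w/(2|w|^2)$ in (A1) gives $|\mathbb E\chi_w|\le n/|w|$. Suppose $j$ frequencies are $n^9$-separated and satisfy $|\mathbb E\xi\chi_w|>n^{-3}$. Cauchy–Schwarz gives $j^2n^{-6}\le n(j+j^2n^{-8})$, so $j\le2n^7$. All frequencies with such a coefficient therefore lie in $2n^7$ balls of radius $n^9$. □

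Call $\phi$ *visible* if $|\mathbb E\,r\phi|$ or $|\mathbb E\,r^2\phi^*|$ exceeds $n^{-3}$. Call $\phi,\psi$ *neighbors* if one of $|\mathbb E\phi\psi|$, $|\mathbb E\,r^2\phi\psi|$, $|\mathbb E\phi^*\psi^*|$ exceeds $n^{-3}$. There are at most $n^{Ck}$ visible units, and each unit has at most $n^{Ck}$ neighbors. An invisible unit has $|\mathbb E\,r^2\phi^2-\frac12|\le n^{-3}$.

For a finite family $\mathcal H$, put $H=\log(2n^2|\mathcal H|)$. Bernstein's inequality gives, with probability at least $1-n^{-2}$,
$$|(\mathbb E_n-\mathbb E)F|\le\sqrt{2H\,\mathbb EF^2/n}+\|F\|_\infty H/n\qquad(F\in\mathcal H).\tag{9}$$
We may therefore assume the following.

- **(E1)** $\mathbb E_nr\phi\le(1+\delta)\tau$ for all $\phi$. If $\phi$ is visible or has a visible neighbor, then $|(\mathbb E_n-\mathbb E)r\phi|\le\delta\tau$.
- **(E2)** If invisible $\phi,\psi$ have a common neighbor, then $\mathbb E_nr(\phi+\psi)\le\tau\sqrt{2\mathbb E\,r^2(\phi+\psi)^2}+\delta\tau$. There are only $|\mathcal A|n^{Ck}$ such pairs.
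- **(E3)** The sample and population means of $r^2$, $ry$, $r^2\phi\psi$ and $\phi^*\psi^*$ differ by $O(\tau)$.

**Step 2: The optimal value.** By (E3), $J_n(g)=J(g)+O(\delta)$. By Theorem 1,
$$J_n(f^\circ)\le\tau\|\widehat g\|_1+\tau N(s\mathbf r)\le J(g)+O(\delta).$$
Now suppose $J_n(f)\le3$. Write $f=\sum c_\phi\phi$ with $c_\phi\ge0$ and mass $\|\widehat f\|_1$, and put $e=\|y-f\|_n$. Then
$$J_n(f)+O(\delta)\ge(1+\delta)\tau\sum c_\phi+e\|r\|_n\ge\mathbb E_nrf+\mathbb E_nr(y-f)\ge J(g)-O(\delta).$$
This proves (a).

For $f$ as in (b), this chain is tight up to $O(\varepsilon^2)$. Hence
$$\sum c_\phi\big((1+\delta)\tau-\mathbb E_nr\phi\big)\lesssim\varepsilon^2,\qquad\|f-g-(s-e)r\|_n\lesssim\varepsilon.\tag{10}$$
Let $\Lambda$ be the set of invisible units with $\mathbb E_nr\phi\ge(1-\varepsilon)\tau$. The invisible units of $f$ outside $\Lambda$ have mass $O(\varepsilon/\tau)$. By (2), the invisible units of $g$ have mass $O(\delta/\tau)$. Thus
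$$f-g=\sum_{\phi\in\Lambda}c_\phi\phi+u_0,\tag{11}$$
where $u_0$ consists of visible units of mass at most $5/\tau$ and other units of mass $O(\varepsilon/\tau)$.

**Step 3: Functions of low complexity.** Let $\mathcal U(a)$ consist of the functions $\xi r+u_1+u_2$ such that $|\xi|\le10$, $u_1$ combines visible units with mass at most $10/\tau$, and $u_2$ combines arbitrary units with mass at most $a/\tau$. These functions are bounded by $O(1/\tau)$.

**Lemma 2.** *Let $a\in\{10,\eta^6\}$. For each dyadic $M\in[1/n,n]$ there is a deterministic family of log-cardinality $O(1+a^2n/M^2)$ with the following property. Every $z\in\mathcal U(a)$ has an approximant $\tilde z$ in the family with $|\tilde z-z|\le M$, both on the sample and outside a set of probability $n^{-8}$. Moreover, with probability at least $1-1/n$, all $z\in\mathcal U(a)$ satisfy*
$$\mathbb Ez^2\lesssim\mathbb E_nz^2+a^2,\qquad\mathbb E_nz^2\lesssim\mathbb Ez^2+a^2.$$

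*Proof.* Round $\xi$ to a multiple of $n^{-3}$. For each of $u_1,u_2$, let $A$ be its mass bound. If $A\le M/3$, discard it. Otherwise pad it with the zero function to mass $A$, and sample $\lceil(3LA/M)^2\rceil$ terms. At any given point, the sampling error exceeds $M/3$ with probability at most $2e^{-L^2/2}\le n^{-10}$. A suitable realization therefore exists. Each sampled term contributes $Ck\log n$ to the log-cardinality for $u_1$, and at most $2D$ for $u_2$. This gives the count.

Apply (9) to the indicators of $\{|\tilde z|>2M\}$. We obtain
$$\mathbb P(|z|>3M)\le2\mathbb P_n(|z|>M)+O(a^2/M^2+1/n),$$
and the same with $\mathbb P$ and $\mathbb P_n$ exchanged. Multiply by $M^2$ and sum over dyadic $M\lesssim1/\tau$, using $1/(n\tau^2)=1/D\le a^2$. □

In particular, (10) gives $\|f-g\|_P\lesssim1$.

**Step 4: Clusters.** If $\phi,\psi\in\Lambda$ have a common neighbor, (E2) and the parallelogram law give $\mathbb E\,r^2(\phi-\psi)^2\le C\varepsilon$. Conversely, if this quantity is at most $1/2$, they are neighbors. Each invisible unit is its own neighbor. Having a common neighbor is therefore an equivalence relation on $\Lambda$, and we call its classes *clusters*. Every unit has neighbors in at most one cluster. By (E1), a visible unit has none in $\Lambda$.

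For a cluster $K$ of positive mass, write $\sum_{\phi\in K}c_\phi\phi=c_K\Phi_K$ with $c_K=\sum_{\phi\in K}c_\phi$. Then $|\Phi_K|\le1$ and $\mathbb E\,r^2\Phi_K^2\ge1/3$. Hence $\mathbb E\Phi_K^2\gtrsim1$ and $\mathbb E_nr^2\Phi_K^2\ge1/4$.

Put $\rho=\tau/\beta^2$. If $h=\sum h_K\Phi_K$ with $0\le h_K\le\min(c_K,\rho)$, the neighbor properties give
$$|\mathbb E\,u_0h|\lesssim\rho\varepsilon/\tau=\beta^2.\tag{12}$$
Take $h_K=\min(c_K,\rho)$ and pair (11) with $h$. This gives $\sum c_Kh_K\lesssim1+(\sum h_K^2)^{1/2}$, so
$$\sum_Kc_K\min(c_K,\rho)\lesssim1.$$
The clusters with $c_K>\rho$ thus have total mass $O(\beta^2/\tau)$. From now on, sums run over the other clusters and their units. Define
$$v=\sum c_K\Phi_K,\qquad\kappa=\tau\sum c_K,\qquad v^*=\tau\sum c_\phi\phi^*,$$
$$u=f-g-v,\qquad z=(s-e-\kappa)r-u.$$
Then $\kappa\le3$, $\sum c_K^2\lesssim1$ and $z\in\mathcal U(\eta^6)$. By Lemma 2, $v$ and $z$ are $O(1)$ in both $L^2$ norms. Equations (10), (12) and (E3) give
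$$\|v-\kappa r-z\|_n\lesssim\varepsilon,\qquad|\mathbb E\,zv|\lesssim\beta^2,\qquad\|v^*\|_P+\|v^*\|_n\lesssim\sqrt\tau.\tag{13}$$
Also $\mathbb E_nrv\ge(1-\varepsilon)\kappa$, whereas $|\mathbb E\,rv|\le1/n$. It remains to show that $u$ and $v$ are small.

**Step 5: A sampling inequality.** Fix $0<\gamma\le\beta$. Select each cluster independently with probability $c_K\gamma^2/\tau\le1$. From each selected cluster draw one unit, with probabilities $c_\phi/c_K$. Let $S$ be the resulting set and $G=2\tau\sum_{\phi\in S}\phi$. Then $\mathbb E_S|S|=\kappa\gamma^2/\tau^2$, and at every point
$$\mathbb E_SG=2\gamma^2v,\qquad\operatorname{Var}_SG=2\gamma^2(\kappa+v^*)-4\gamma^4\sum c_K^2\Phi_K^2.\tag{14}$$
The centered summands are independent and bounded by $4\tau$. Rosenthal's inequality gives
$$\mathbb E_S|G-\mathbb E_SG|^j\lesssim\gamma^j+\tau^{j-2}\gamma^2\qquad(2\le j\le10).\tag{15}$$

Let $P_{S,j}(x,y)>0$ be deterministic functions indexed by all $S\subseteq\mathcal A$ and by $j$ in a finite set $\mathcal J$. Apply Markov's inequality to $\prod_iP_{S,j}(x_i,y_i)$, and take a union bound with weights $(2|\mathcal A|)^{-|S|}$. With probability at least $1-n^{-2}$, for all $S$ and $j$,
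$$\mathbb E_n\log P_{S,j}\le\log\mathbb EP_{S,j}+(1+\delta)\tau^2|S|+\log(2n^2|\mathcal J|)/n .$$
Since this holds for every $S$, we may average it over our data-dependent distribution:
$$\mathbb E_S\mathbb E_n\log P_{S,j}\le\mathbb E_S\mathbb E(P_{S,j}-1)+(1+\delta)\kappa\gamma^2+\log(2n^2|\mathcal J|)/n.\tag{16}$$
We use (16) for at most $C\log n$ families.

**Step 6: The function $u$ is small.** Let $\operatorname{clip}_M$ denote truncation to $[-M,M]$. Put $F_1=\operatorname{clip}_1$, and $F_M=\operatorname{clip}_M-\operatorname{clip}_{M/2}$ for dyadic $2\le M\lesssim1/\tau$, so that $z=\sum_MF_M(z)$. Let $b_M=F_M(\tilde z)$, where $\tilde z$ comes from Lemma 2 at the largest dyadic precision not exceeding $\eta M$.

We have $|b_M|\le M$. On the sample, and outside a set of probability $n^{-7}$,
$$|b_M|\le C(1+|z|),\qquad\Big|z-\sum_Mb_M\Big|\le C\eta(1+|z|).\tag{17}$$
So each $b_M$ is $O(1)$ in both $L^2$ norms.

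Fix $M$, and write $b=b_M$ and $\gamma=\beta/M$. The function $b$ belongs to a deterministic family of log-cardinality $O(1+\eta^{10}n/M^2)=O(\eta^2\gamma^2n)$. Apply (16) to
$$P=1+t+t^2/2,\qquad t=(r+\eta b)G.$$
For all real $t$, $\log P\ge t-C\min(t^2,|t|^3)$. Split $t$ into $t_1=\mathbb E_St$ and $t_2=t-t_1$. Both $\mathbb Et_1^2$ and $\mathbb E_nt_1^2$ are $O(\gamma^4M^2)=O(\beta^2\gamma^2)$. By (15),
$$\mathbb E_n\mathbb E_S|t_2|^3\lesssim(1+\eta^3M)(\gamma^3+\tau\gamma^2)\lesssim\eta^3\gamma^2 .$$
Together with (13) and (14), these estimates give
$$\gamma^{-2}\,\mathbb E_S\mathbb E_n\log P\ge2\kappa+2\eta\,\mathbb E_nbv-O(\eta^2),$$
$$\gamma^{-2}\,\mathbb E_S\mathbb E(P-1)\le\kappa+2\eta\,\mathbb E\,bv+2\eta\kappa\,\mathbb E\,rb+O(\eta^2).$$
The leading terms cancel in (16). Since (9) gives $|(\mathbb E_n-\mathbb E)rb|\lesssim\eta$, we conclude that
$$\mathbb E_nb(v-\kappa r)\le\mathbb E\,bv+O(\eta).$$

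Summing over $M$ and using (17) gives $\mathbb E_nz(v-\kappa r)\le\mathbb E\,zv+O(\eta)$. By (13) and Lemma 2,
$$\mathbb E_n(v-\kappa r)^2\lesssim\eta,\qquad\mathbb Ez^2\lesssim\eta.\tag{18}$$
Because $u$ depends only on $X$, we have $\mathbb Ez^2\ge(s-e-\kappa)^2\sigma^2/s^2$. Hence $(s-e-\kappa)^2\lesssim\eta$, and so $\mathbb Eu^2\lesssim\eta$.

**Step 7: The function $v$ is small.** We now detect the variance deficit in (14). Take $\gamma=\beta$ and $\theta=\eta^{1/4}$, and put
$$t=rG,\qquad\omega=2\kappa\beta^2r^2,\qquad q=\tfrac{1-\theta}2(t^2-\omega),\qquad P=1+t+q.$$
Rounding $\kappa$ to a multiple of $1/n$ in $\omega$ makes this a deterministic family, at an error of $O(1/n)$.

Distinct clusters contain no neighbors. Thus $\mathbb E_S\mathbb Et=O(1/n)$ and $\mathbb E_S\mathbb Et^2=\mathbb E\omega+O(1/n)$. By (16),
$$\mathbb E_S\mathbb E_n\log P\le(1+\delta)\kappa\beta^2+O(1/n).\tag{19}$$

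For a lower bound, fix a sample point. Write $t=\mu+Z$, where $\mu=2\beta^2rv$, $\mathbb E_SZ=0$, and
$$\operatorname{Var}_SZ=\omega-\Delta+2\beta^2r^2v^*,\qquad\Delta=4\beta^4r^2\sum c_K^2\Phi_K^2\lesssim\beta^4 .$$
We have $P\ge1/4$ for every real $t$, and $T(t)=\log P$ has bounded second and third derivatives. Since $T'(0)=1+O(\beta^2)$, also $\mathbb E_ST'(\omega+Z)=1+O(\beta^2)$. Taylor's theorem gives
$$\mathbb E_ST(\mu+Z)\ge\mathbb E_ST(\omega+Z)+\mu-\omega-O\big(\beta^2|\mu-\omega|+(\mu-\omega)^2\big).\tag{20}$$
Here $\mu-\omega=2\beta^2r(v-\kappa r)$. By (18), the error has sample mean $O(\beta^4\sqrt\eta)$.

Now evaluate at $t=\omega+Z$. The third and fourth cumulants of $Z$ are $O(\tau\beta^2)$. Up to errors $O(\beta^5+\beta^2|v^*|)$, we therefore have
$$\mathbb E_St=\omega,\qquad\mathbb E_St^2=\omega+\omega^2-\Delta,\qquad\mathbb E_St^3=\mathbb E_St^4=3\omega^2,$$
$$\mathbb E_Sq=\tfrac{1-\theta}2(\omega^2-\Delta),\qquad\mathbb E_Stq=\mathbb E_St^2q=(1-\theta)\omega^2,\qquad\mathbb E_Sq^2=\tfrac{(1-\theta)^2}2\omega^2.$$
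Expand the logarithm to fourth order and bound the remainder by (15). With the same errors,
$$\mathbb E_ST(\omega+Z)=\mathbb E_S\Big[t+q-\frac{(t+q)^2}2+\frac{t^3}3+t^2q-\frac{t^4}4\Big]=\frac\omega2+\frac{\theta\Delta}2-\frac{\theta^2\omega^2}4 .$$

Insert this in (20) and average over the sample. We have $\mathbb E_n(\mu-\omega/2)\ge\kappa\beta^2-O(\varepsilon\beta^2)$ and $\mathbb E_n\Delta\ge\beta^4\sum c_K^2$. Using (13), we obtain
$$\mathbb E_S\mathbb E_n\log P\ge\kappa\beta^2+\tfrac12\theta\beta^4\sum c_K^2-O(\beta^4\sqrt\eta).$$
Comparison with (19) gives $\sum c_K^2\lesssim\eta^{1/4}$. Hence $\mathbb Ev^2\lesssim\eta^{1/4}$.

With Step 6, this gives $\|f-g\|_P^2\lesssim\eta^{1/4}$. None of the events used depends on $f$. Taking $C_0$ large proves (b). □

### 7.3 Proof of Theorem 3

Fix a sample with distinct inputs, and identify a unit $\phi$ with its vector of sample values. Let $\pi$ be the uniform law of $(w,b)$ on $\{|w|\le B\}\times[0,2\pi]$. The induced law of $\phi$ is symmetric and spans $\mathbb R^n$. Therefore
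$$\Psi(\lambda)=\alpha\int e^{\langle\lambda,\phi\rangle}d\pi-\langle\lambda,\mathbf y\rangle$$
is coercive and has positive definite Hessian. The solution of $\dot\lambda=-4\nabla\Psi(\lambda)$, $\lambda(0)=0$, converges to its minimizer $\lambda_\alpha$. The density $\nu_\alpha=\alpha e^{\langle\lambda_\alpha,\phi\rangle}$ interpolates $\mathbf y$. By convexity, it minimizes $\int\nu(\log(\nu/\alpha)-1)\,d\pi$ among interpolating densities.

The vectors $\int\phi\nu\,d\pi$, with $\nu\ge0$ bounded and of mass at most $1$, form a convex set whose closure is the unit ball of $N$. Hence some bounded interpolating density $\nu_0$ has mass $m_0<N(\mathbf y)+1/2$. By Jensen's inequality, the mass $m_\alpha$ of $\nu_\alpha$ satisfies
$$m_\alpha\big(\log(m_\alpha/\alpha)-1\big)\le\int\nu_0\big(\log(\nu_0/\alpha)-1\big)\,d\pi .$$
Dividing by $\log(1/\alpha)$ gives $\limsup_{\alpha\to0}m_\alpha\le m_0$.

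For the finite network, let $\mathbf e(t)$ be the vector of training residuals and $\lambda_d(t)=4\int_0^t\mathbf e$. The flow satisfies
$$\frac d{dt}u_j^2=4u_j^2\langle\mathbf e,\phi_j\rangle,\qquad\frac d{dt}(w_j,b_j)=u_j^2\,\nabla_{w_j,b_j}\langle\mathbf e,\phi_j\rangle,$$
with $\mathbf e$ held fixed in the gradient. The norm of $\mathbf e$ is nonincreasing.

Fix $\alpha$ and a time $T$. On $[0,T]$, both $u_j^2$ and the displacement of $(w_j,b_j)$ are $O_T(1/d)$, with constants depending on the sample. Thus
$$u_j^2=(\alpha/d)\,e^{\langle\lambda_d,\phi_j(0)\rangle}\big(1+O_T(1/d)\big).$$
The uniform law of large numbers and Grönwall's inequality show that $\lambda_d\to\lambda$ uniformly on $[0,T]$, in probability.

For large $T$ and then large $d$, the residual at time $T$ is therefore arbitrarily small, the mass is close to $m_\alpha$, and $\Gamma=\sum_ju_j^2\phi_j\phi_j^{\top}$ is close to $\nabla^2\Psi(\lambda_\alpha)$. Let $2a>0$ be the least eigenvalue of this Hessian.

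Fix a small $\epsilon>0$. While $\int_T^t\|\mathbf e\|_2\le\epsilon$, each $u_j^2$ changes by a factor between $e^{-4\sqrt n\epsilon}$ and $e^{4\sqrt n\epsilon}$, and the hidden weights move by $O_T(1/d)$. So $\Gamma\succeq aI$. Since $\frac d{dt}\|\mathbf e\|_2^2\le-8\,\mathbf e^\top\Gamma\mathbf e$, the integral is at most $\|\mathbf e(T)\|_2/4a$, which we may take below $\epsilon$. The bounds therefore hold for all time.

Consequently the flow converges to an interpolant with frequencies at most $B$ and mass at most $N(\mathbf y)+1$. The probability of this tends to one as $d\to\infty$ and then $\alpha\to0$, and the same holds after averaging over the sample. By Theorem 2(a), the limit has $J_n(f)\le J(g)+\sqrt\delta$. Theorem 2(b) completes the proof. □
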